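# A SHORT PROOF OF THE DING–HO CONVERGENCE THEOREM FOR A SYSTEM OF GENERALIZED MIXED IMPLICIT EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding and Ho showed that a resolvent iteration converges strongly to a solution of a system of generalized mixed implicit equilibrium problems, under convexity, continuity, strong monotonicity and Lipschitz assumptions and a smallness condition on the constants. We give a short proof of their theorem, with its misprints corrected as their own argument requires. The proof includes the existence of the resolvent and rests only on the completeness of the space. It quotes no equilibrium, fixed point or separation theorem and uses no weak topology. The compactness assumption of the original theorem is removed, and a rate of convergence is obtained.

*Mathematics Subject Classification*: 49J40, 49J53, 47J25.

*Key words and phrases*: System of generalized mixed implicit equilibrium problems, Resolvent, Strong convexity, Iterative algorithm, Banach spaces.

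## 1. INTRODUCTION

Equilibrium problems give a common form to variational inequalities, minimization problems and saddle point problems, see Blum and Oettli [1]. Many algorithms for them iterate a resolvent, that is, the solution map of a regularized problem. In Hilbert spaces this technique was applied to mixed equilibrium problems by Moudafi [2] and by Kazmi and Khan [3], and to systems by Cho and Petrot [4]. Ding and Ho [5] extended it to a system with set-valued data in reflexive Banach spaces. Mahdioui and Chadli [6] treated a related system by the auxiliary principle.

The deepest step behind the main result of [5], its Theorem 3.1, is the existence of the resolvent. It is deduced there from a general existence theorem of Chang [7, Theorem 3.9.3], at the price of a compactness hypothesis. Theorems of that kind are usually proved in two stages. The KKM lemma or a separation theorem solves finitely many inequalities, and a compactness argument then passes to all of them.

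In this paper we prove the theorem of Ding and Ho without either stage. We first observe that their hypotheses turn the resolvent problem into a family of inequalities $f_y(z)\le 0$ in which all the functions $f_y$ are strongly convex with the same constant. A common solution is then found as a limit of approximate minimizers, just as the nearest point of a closed convex set is found in a Hilbert space. Next, we derive the convergence of the algorithm from one telescoping inequality. The equivalence with a system of equations proved in [5] is replaced by a substitution.

Several ingredients have earlier sources. Perturbing a maximizer along a segment, as in Lemma 2.1, is a classical way to prove minimax theorems for strictly convex functions, see Ekeland and Temam [8, Chapter VI], where it is combined with weak compactness. Conger, Hoffmann and Savaré [9, Section 3.2] replace compactness by convexity and dissipativity conditions for equilibrium problems in metric spaces, and we claim no novelty for that principle. We also use Minty's argument [10], in its form for bifunctions [1], and Nadler's choice of selections [11]. The Lipschitz estimate for the resolvent, the one-step estimate for the iterates and the passage to the limit follow [5]. Everything needed is proved below.

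## 2. PRELIMINARIES

Let $B$ be a real Banach space, $\langle\cdot,\cdot\rangle$ the pairing between $B$ and $B^*$, and $K\subseteq B$ a nonempty closed convex set. All topological notions refer to the norm.

**Definition 2.1.** Let $F,\varphi:K\times K\to\mathbb R$ and $\eta:K\times K\to B^*$. The triple $(F,\varphi,\eta)$ is *admissible* on $K$, with constants $\alpha\ge0$ and $\delta,\tau>0$, if the following hold for all $x,y,z\in K$:

(i) $F(x,x)\ge0$, the function $F(x,\cdot)$ is convex and lower semicontinuous, and
$$F(x,y)+F(y,x)\le-\alpha\|x-y\|^2,\qquad \limsup_{t\downarrow0}F((1-t)x+tz,y)\le F(x,y);$$

(ii) $\varphi$ is continuous, $\varphi(\cdot,y)$ is convex, and
$$\varphi(x,x)-\varphi(x,y)-\varphi(y,x)+\varphi(y,y)\ge0;$$

(iii) $\eta(x,y)=-\eta(y,x)$, the map $\eta(x,\cdot)$ is affine on $K$, and
$$\langle x-y,\eta(x,y)\rangle\ge\delta\|x-y\|^2,\qquad \|\eta(x,y)\|\le\tau\|x-y\|.$$

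**Remark 2.1.** Conditions (i)–(iv) of [5, Theorem 2.1] imply admissibility; for the exponent $2$ in (i), see Remark 3.2. We do not assume reflexivity, the weak-to-weak\* continuity of $\eta$, or the compactness condition (v) of that theorem.

**Definition 2.2.** Let $\delta>0$. A function $f:K\to\mathbb R$ is *$\delta$-strongly convex* if, for all $a,b\in K$ and $t\in[0,1]$,
$$f((1-t)a+tb)\le(1-t)f(a)+tf(b)-\delta t(1-t)\|a-b\|^2. \tag{2.1}$$

If such an $f$ is lower semicontinuous, it is bounded below. Indeed, fix $a\in K$ and $r>0$ such that $f\ge f(a)-1$ within distance $r$ of $a$. For $b\in K$ and $d=\|b-a\|$, inequality (2.1) with $t=r/(2r+d)$ gives $f(b)\ge f(a)-2-d/r+\delta d^2/2$.

**Lemma 2.1.** *Let $\mathcal F$ be a nonempty convex set of lower semicontinuous $\delta$-strongly convex functions on $K$. If $\inf f\le0$ for every $f\in\mathcal F$, then there is $z\in K$ such that $f(z)\le0$ for every $f\in\mathcal F$.*

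*Proof.* Put $v=\sup_{f\in\mathcal F}\inf f$, so that $-\infty<v\le0$. For $\varepsilon>0$ let
$$Z_\varepsilon=\{a\in K:\ v-\varepsilon\le\inf f\le f(a)\le v+\varepsilon\ \text{ for some } f\in\mathcal F\}.$$
These sets are nonempty and decrease as $\varepsilon\downarrow0$.

Let $a,b\in Z_\varepsilon$, with corresponding functions $f,g$. Since $(f+g)/2\in\mathcal F$, there is $p\in K$ with $f(p)+g(p)\le2v+2\varepsilon$. Then $f(p)\le v+3\varepsilon$, and (2.1) gives
$$v-\varepsilon\le f\Big(\frac{a+p}{2}\Big)\le v+2\varepsilon-\frac\delta4\|a-p\|^2.$$
Thus $\|a-p\|^2\le12\varepsilon/\delta$, and the same holds for $b$. Hence $\operatorname{diam}Z_\varepsilon\to0$. By completeness, the closures of the sets $Z_\varepsilon$ have a common point $z\in K$.

Now fix $g\in\mathcal F$. For $t\in(0,1)$ choose $f_t\in\mathcal F$ with $\inf f_t\ge v-t^2$. Put $h_t=(1-t)f_t+tg\in\mathcal F$, and choose $a_t\in K$ with $h_t(a_t)\le v+t^2$. Since
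$$\inf h_t\ge(1-t)(v-t^2)+t\inf g,$$
we have $a_t\in Z_\varepsilon$ for $\varepsilon=t^2+t(v-\inf g)$. So $a_t\to z$ as $t\downarrow0$. Moreover,
$$t\,g(a_t)\le v+t^2-(1-t)(v-t^2)\le tv+2t^2.$$
Dividing by $t$ and using lower semicontinuity, we get $g(z)\le v\le0$. ∎

**Theorem 2.1.** *Let $(F,\varphi,\eta)$ be admissible on $K$, let $\rho>0$, and put*
$$\Phi(z,y)=\rho\,\big(F(z,y)+\varphi(y,z)-\varphi(z,z)\big).$$
*For every $w\in B$ there is exactly one point $z=J_\rho^{F,\varphi}(w)\in K$ such that*
$$\Phi(z,y)+\langle z-w,\eta(y,z)\rangle\ge0,\quad\forall\,y\in K. \tag{2.2}$$
*The resolvent $J_\rho^{F,\varphi}:B\to K$ is Lipschitz continuous with constant $\tau/(\delta+\rho\alpha)$.*

*Proof.* By (i) and (ii), $\Phi$ itself satisfies (i), with $\rho\alpha$ in place of $\alpha$. By (iii), $\eta$ is affine in each argument and vanishes on the diagonal. Fix $w\in B$ and define
$$f_y(z)=\Phi(y,z)+\langle z-w,\eta(z,y)\rangle,\qquad y,z\in K.$$

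We first show that $f_y$ is lower semicontinuous and $\delta$-strongly convex. For $a,b\in K$ put $D=\eta(a,y)-\eta(b,y)$. Then, for $t\in(0,1)$,
$$\eta\big((1-t)y+ta,\,(1-t)y+tb\big)=t(1-t)D+t^2\eta(a,b).$$
The two arguments on the left differ by $t(a-b)$. Apply the two inequalities of (iii) to them, divide by $t^2$ and $t$ respectively, and let $t\downarrow0$. This gives
$$\langle a-b,D\rangle\ge\delta\|a-b\|^2,\qquad\|D\|\le\tau\|a-b\|.$$
The second bound shows that $Q(z)=\langle z-w,\eta(z,y)\rangle$ is continuous. The first shows that $Q$ is $\delta$-strongly convex, because
$$(1-t)Q(a)+tQ(b)-Q((1-t)a+tb)=t(1-t)\langle a-b,D\rangle.$$
Hence $f_y=\Phi(y,\cdot)+Q$ has the stated properties.

Let $\mathcal F$ be the convex hull of $\{f_y:y\in K\}$. For a convex combination $f=\sum_j\lambda_jf_{y_j}$, put $b=\sum_j\lambda_jy_j$. The convexity and monotonicity in (i) give
$$f(b)=\sum_j\lambda_j\Phi(y_j,b)+\langle b-w,\eta(b,b)\rangle\le\sum_{j,l}\lambda_j\lambda_l\,\Phi(y_j,y_l)\le0.$$
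By Lemma 2.1 there is $z\in K$ with $f_y(z)\le0$ for all $y\in K$, that is, $\Phi(y,z)\le\langle z-w,\eta(y,z)\rangle$. Apply this at $y_t=(1-t)z+ty$, where $\eta(y_t,z)=t\eta(y,z)$. We obtain
$$
\begin{aligned}
0\le\Phi(y_t,y_t)&\le t\Phi(y_t,y)+(1-t)\Phi(y_t,z)\\
&\le t\big[\Phi(y_t,y)+(1-t)\langle z-w,\eta(y,z)\rangle\big].
\end{aligned}
$$
Dividing by $t$ and taking the upper limit as $t\downarrow0$ proves (2.2).

Finally, let $z,z'$ solve (2.2) for $w,w'$ respectively. Take $y=z'$ in the first inequality and $y=z$ in the second, and add. Then
$$(\delta+\rho\alpha)\|z-z'\|^2\le\langle w-w',\eta(z,z')\rangle\le\tau\|w-w'\|\,\|z-z'\|.$$
This proves both uniqueness and the Lipschitz bound. ∎

**Remark 2.2.** Theorem 2.1 contains Lemma 2.2 and Theorem 2.1 of [5]. A Hilbert space argument works because condition (iii) is Hilbertian in nature. For example, if $K=B$, then $\langle x,\eta(x,0)\rangle^{1/2}$ is an equivalent Hilbert norm on $B$, so in that case reflexivity is automatic.

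## 3. SYSTEM OF GENERALIZED MIXED IMPLICIT EQUILIBRIUM PROBLEMS

For $i=1,2$, let $K_i$ be a nonempty closed convex subset of a real Banach space $B_i$. Let $(F_i,\varphi_i,\eta_i)$ be admissible on $K_i$ with constants $\alpha_i,\delta_i,\tau_i$. Fix $\rho_i>0$ and write $J_i=J_{\rho_i}^{F_i,\varphi_i}$. Denote by $CB(B_i)$ the family of nonempty closed bounded subsets of $B_i$, and by $\widetilde H$ the Hausdorff metric. We are given mappings
$$g_i:K_i\to K_i,\quad G_i,N_i:B_1\times B_2\to B_i,\quad T_i:B_1\to CB(B_1),\quad S_i:B_2\to CB(B_2).$$

The problem of [5] is to find $x_i\in K_i$, $u_i\in T_i(x_1)$ and $v_i\in S_i(x_2)$ such that, for $i=1,2$,
$$
\begin{aligned}
&F_i(g_i(x_i),y)+\varphi_i(y,g_i(x_i))-\varphi_i(g_i(x_i),g_i(x_i))\\
&\qquad+\langle G_i(x_1,x_2)+N_i(u_i,v_i),\eta_i(y,g_i(x_i))\rangle\ge0,\quad\forall\,y\in K_i.
\end{aligned}\tag{3.1}
$$

**Algorithm 3.1** ([5])**.** Assume $g_i(K_i)=K_i$. Start from any $x_i^0\in K_i$, $u_i^0\in T_i(x_1^0)$ and $v_i^0\in S_i(x_2^0)$. For $k\ge0$ choose $x_i^{k+1}\in K_i$ such that
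$$g_i(x_i^{k+1})=J_i(w_i^k),\qquad w_i^k=g_i(x_i^k)-\rho_i\big(G_i(x_1^k,x_2^k)+N_i(u_i^k,v_i^k)\big). \tag{3.2}$$
Then, with $\kappa_k=(k+2)/(k+1)$, choose $u_i^{k+1}\in T_i(x_1^{k+1})$ and $v_i^{k+1}\in S_i(x_2^{k+1})$ such that
$$
\begin{aligned}
\|u_i^{k+1}-u_i^k\|&\le\kappa_k\widetilde H\big(T_i(x_1^{k+1}),T_i(x_1^k)\big),\\
\|v_i^{k+1}-v_i^k\|&\le\kappa_k\widetilde H\big(S_i(x_2^{k+1}),S_i(x_2^k)\big).
\end{aligned}\tag{3.3}
$$

Step (3.2) is possible by Theorem 2.1 and the surjectivity of $g_i$. Step (3.3) is possible because $\kappa_k>1$. If a Hausdorff distance is zero, the two closed sets coincide and the previous point is kept.

**Definition 3.1.** (i) A mapping $N:B_1\times B_2\to B_i$ is *$(\sigma,\varepsilon)$-mixed Lipschitz* if, for all arguments,
$$\|N(u,v)-N(u',v')\|\le\sigma\|u-u'\|+\varepsilon\|v-v'\|.$$

(ii) A mapping $T:B_i\to CB(B_i)$ is *$\mu$-Lipschitz* if $\widetilde H(T(x),T(y))\le\mu\|x-y\|$ for all $x,y\in B_i$.

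(iii) A mapping $g:K_i\to K_i$ is *$\gamma$-strongly accretive*, where $\gamma>0$, if for all $x,y\in K_i$ there is $j\in B_i^*$ with
$$\langle x-y,j\rangle=\|j\|^2=\|x-y\|^2,\qquad\langle g(x)-g(y),j\rangle\ge\gamma\|x-y\|^2.$$
In particular, $\|g(x)-g(y)\|\ge\gamma\|x-y\|$.

**Theorem 3.1.** *For $i=1,2$, let $(F_i,\varphi_i,\eta_i)$ be admissible as above. Let $G_i$ be $(m_i,n_i)$-mixed Lipschitz, $N_i$ be $(\sigma_i,\varepsilon_i)$-mixed Lipschitz, $T_i$ be $\mu_i$-Lipschitz and $S_i$ be $s_i$-Lipschitz. Let $g_i$ be $\gamma_i$-strongly accretive and $\beta_i$-Lipschitz, with $g_i(K_i)=K_i$. Put*
$$c_i=\frac{\tau_i}{\gamma_i(\delta_i+\rho_i\alpha_i)},\qquad p_i=\rho_i(m_i+\sigma_i\mu_i),\qquad q_i=\rho_i(n_i+\varepsilon_is_i),$$
*and assume that*
$$\theta:=\max\{c_1(\beta_1+p_1)+c_2p_2,\ \ c_1q_1+c_2(\beta_2+q_2)\}<1. \tag{3.4}$$
*Then any sequences $\{x_i^k\},\{u_i^k\},\{v_i^k\}$ generated by Algorithm 3.1 converge strongly to points $x_i\in K_i$, $u_i\in T_i(x_1)$, $v_i\in S_i(x_2)$ which solve (3.1). All six errors are $O(k\theta^k)$ as $k\to\infty$.*

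*Proof.* Put $d_i^k=\|x_i^{k+1}-x_i^k\|$ and $e_k=d_1^k+d_2^k$. By (3.3),
$$\|u_i^{k+1}-u_i^k\|\le\kappa_k\mu_id_1^k,\qquad\|v_i^{k+1}-v_i^k\|\le\kappa_ks_id_2^k. \tag{3.5}$$
The accretivity of $g_i$, (3.2) and Theorem 2.1 give the first inequality below. The Lipschitz assumptions and (3.5) give the second:
$$d_i^{k+1}\le c_i\|w_i^{k+1}-w_i^k\|\le\kappa_kc_i\big(\beta_id_i^k+p_id_1^k+q_id_2^k\big).$$
Adding over $i$ yields $e_{k+1}\le\frac{k+2}{k+1}\,\theta e_k$, which telescopes to
$$e_k\le(k+1)\theta^ke_0.$$
By this and (3.5), the increments of all six sequences are summable, with tails $O(k\theta^k)$. So the sequences converge at this rate to points $x_i\in K_i$, $u_i\in B_1$ and $v_i\in B_2$. Since
$$\operatorname{dist}(u_i,T_i(x_1))\le\|u_i-u_i^k\|+\mu_i\|x_1^k-x_1\|\to0$$
and $T_i(x_1)$ is closed, we have $u_i\in T_i(x_1)$. In the same way $v_i\in S_i(x_2)$.

Letting $k\to\infty$ in (3.2), we obtain
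$$g_i(x_i)=J_i(w_i),\qquad g_i(x_i)-w_i=\rho_i\big(G_i(x_1,x_2)+N_i(u_i,v_i)\big),$$
where $w_i=\lim_k w_i^k$. Thus (2.2) holds for the $i$-th triple with $z=g_i(x_i)$ and $w=w_i$. Divided by $\rho_i$, it is (3.1). ∎

**Remark 3.1.** Theorem 3.2 of [5] is the case of two identical components with $G_i=N_i=0$ and $T_i=S_i\equiv\{0\}$. Here we may take $p_i=q_i=0$, and (3.4) becomes $\tau\beta<\gamma(\delta+\rho\alpha)$.

**Remark 3.2.** We compare Theorem 3.1 with the printed statement in [5]. This remark is not used in the proof. Apart from evident slips of notation, there are two differences, and neither loses a valid result.

(a) Definition 2.1(iii) of [5] has $-\alpha\|x-y\|$, whereas the proof of Theorem 2.1 there uses $-\alpha\|x-y\|^2$, as we do. With the first power and $\alpha>0$, the set $K$ must be a single point.

To see this, suppose that $a\ne b$ lie in $K$, and put $x_t=(1-t)a+tb$. For $0<s<1$, the convex function $t\mapsto F(x_s,x_t)$ vanishes at $s$, so $F(x_s,x_t)\ge A(s)(t-s)$ for some real $A(s)$. The printed inequality then gives $A(t)-A(s)\ge\alpha\|a-b\|$ whenever $0<s<t<1$. Summing over arbitrarily fine partitions of $[1/3,2/3]$ gives a contradiction.

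Under the literal reading, therefore, all six sequences are constant and (3.1) reduces to $F_i(x_i,x_i)\ge0$. The theorem then holds with no condition on the constants.

(b) Condition (3.18) of [5] is (3.4) with $n_1$ and $m_2$ interchanged. The proof there uses (3.4), since its constant $\Delta$ is our $\theta$. With the square in place, the interchanged condition is not sufficient.

For an example, take $B_i=K_i=\mathbb R$, $\rho_i=1$, $g_i(x)=x$, $\varphi_i=0$, $\eta_i(x,y)=x-y$ and $T_i(x)=S_i(x)=\{x\}$. Let $F_i(x,y)=\alpha_ix(y-x)$ with $\alpha_1=1$ and $\alpha_2=25$, and let
$$G_1(x_1,x_2)=-5x_2,\qquad N_2(u,v)=-5u-1,\qquad G_2=N_1=0.$$
We may take $\beta_i=\gamma_i=\delta_i=\tau_i=\mu_i=s_i=1$, $n_1=\sigma_2=5$, and the other mixed Lipschitz constants equal to $0.01$. The compactness condition of [5] holds at $w\in\mathbb R$ with $y_0=0$ and the interval $[-|w|,|w|]$. The left sides of the printed condition (3.18) are $0.51+10/26$ and $0.01+1.02/26$, both less than $1$. But (3.1) requires $x_1=5x_2$ and $25x_2-5x_1=1$, which is impossible.
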